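# Sharp Interpolation Thresholds in Survival Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The interpolation threshold marks the start of the over-parameterized regime, so any account of double descent has to locate it. Liu, Cai and Li (2025) showed that it is finite for DeepSurv, PC-Hazard, Nnet-Survival and N-MTLR, with upper bounds as large as $mn$ for $n$ subjects and $m$ time intervals. We study its optimal value over all models whose logits are linear in the trained parameters. On every dataset with $k$ events, one family of random features interpolates all four losses with at most $2kn/(n+k)+O(\sqrt k)$ parameters on average. No choice of features improves this guarantee for DeepSurv or PC-Hazard. The same holds for Nnet-Survival up to a relative error $(k/n)^m$, and for N-MTLR up to a relative error $1/4+1/m$. For the shared-embedding architecture we find the optimal width, with its exact leading constant, for all four models. We also find the optimal constant in the divergence of the last-layer weights.

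## 1 Introduction

Test loss need not be a U-shaped function of model size. In many problems it peaks where the training data can first be fitted perfectly and then falls again (Belkin et al., 2019). For linear regression this point is one parameter per observation. For linear classification of random binary labels it is half a parameter per observation, whatever the features in general position (Cover, 1965).

Survival data admit no such simple count. An event fixes a rank or a time, whereas a censored observation gives only one-sided information. Liu, Cai and Li (2025), hereafter LCL, defined interpolation through the infimum of the training loss. They proved that the threshold $d^*$ is finite for DeepSurv, at most $\sum_j r_j$ for PC-Hazard, and at most $mn$ for Nnet-Survival and N-MTLR. Here $r_j$ is the number at risk in interval $j$. They also showed that the last-layer weights must diverge as the infimum is approached.

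Three questions remain. How small can the threshold be? How does it depend on censoring? How fast must the weights grow?

We study these questions for logits that are linear in the trained parameters. This class contains the free-logit models behind LCL's bounds, random-feature models, and the last layer of any fixed network. We show that the threshold is governed by the **harmonic mean of the number of events and the number of subjects**,
$$\frac{2kn}{n+k},$$
which does not involve $m$. The upper bound holds for every dataset, and the lower bounds hold for every feature map. Under natural censoring laws, the bounds on the expected threshold differ by four parameters for PC-Hazard and Nnet-Survival, and by $O(\log n)$ for DeepSurv. For N-MTLR the optimal width is determined, but a constant-factor gap remains in the unrestricted parameter count. All proofs of theorems and lemmas are in Appendix A.

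## 2 Background and related work

### 2.1 Existing results on interpolation thresholds

For Gaussian features, phase transitions have been studied in logistic regression (Candès and Sur, 2020) and Cox regression (Zhang, Zhou and Ye, 2022). These results concern one feature distribution and give no lower bound for other embeddings.

When all layers are trained, very deep ReLU networks memorize discrete labels on separated inputs with $\tilde O(\sqrt n)$ parameters (Vardi, Yehudai and Shamir, 2022; see also Yang and Yang, 2026). Such nonlinear families lie outside our lower bounds. We return to them in Section 5.

### 2.2 Results for arbitrary features

The closest earlier results are geometric. Cover counted the separable labelings (1965) and the linearly inducible orderings (1967) of a point set. The second count settles DeepSurv without censoring. McMullen's (1970) Upper Bound Theorem says that cyclic polytopes have the most faces. Wagner (2006) extended it to levels in arrangements, up to a constant factor.

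Our construction uses the cyclic polytope and Gale's (1963) evenness condition. Lemma 4.3 combines McMullen's theorem with Cover's recursion and with random deletion in the spirit of Clarkson and Shor (1989). The main new steps are the comparisons that reduce censored rankings and censored interval outcomes to that lemma.

### 2.3 Loss functions in survival models

The data are $(x_i,T_i,\delta_i)_{i\le n}$, with distinct covariates $x_i$. Fix a grid $0=\tau_0<\dots<\tau_m$ with $m\ge2$. Let $T_i\in(\tau_{j(i)-1},\tau_{j(i)}]$, and let $\rho_i\in(0,1]$ be the fraction of that interval elapsed at $T_i$. Write $e_j$ for the number of events in interval $j$, and $r_j=\#\{i:j(i)\ge j\}$.

The logits form a matrix $Z\in\mathbb R^{n\times q}$, with $q=1$ for DeepSurv and $q=m$ otherwise. We use the losses in the form given by LCL.

- **DeepSurv:** $\sum_{i:\delta_i=1}\log\sum_{l:T_l\ge T_i}\exp(Z_l-Z_i)$.
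- **PC-Hazard:** $\sum_i\big[-\delta_i\log\eta_{i,j(i)}+\rho_i\eta_{i,j(i)}+\sum_{j<j(i)}\eta_{ij}\big]$, where $\eta_{ij}=\log(1+\exp Z_{ij})$.
- **Nnet-Survival:** $\sum_i\sum_{j\le j(i)}\log(1+\exp(-y_{ij}Z_{ij}))$. Here $y_{ij}=1$ if subject $i$ has an event in interval $j$, and $y_{ij}=-1$ otherwise.
- **N-MTLR:** $-\sum_i\big[\delta_i\log\omega_{i,j(i)}+(1-\delta_i)\log\sum_{j>j(i)}\omega_{ij}\big]$. Here $\omega_{i\cdot}$ is the softmax of $\bar Z_{ij}=\sum_{l\ge j}Z_{il}$. Censored subjects have $j(i)<m$, so that the loss is finite.

## 3 Interpolation and finite-norm interpolation

Let $\mathcal L^*$ be the infimum of the loss $\mathcal L$ over all logit matrices. A linear subspace $\mathcal S\subset\mathbb R^{n\times q}$ *interpolates* if $\inf_{\mathcal S}\mathcal L=\mathcal L^*$. Features chosen after seeing the outcomes could simply store them, so we require the features to be chosen first.

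**Definition 3.1 (Designs and embeddings).** A *design* is a random increasing sequence of subspaces $\mathcal S_1\subset\mathcal S_2\subset\cdots$, with $\dim\mathcal S_d\le d$, that eventually fills $\mathbb R^{n\times q}$. Its threshold $d^*$ is the least $d$ for which $\mathcal S_d$ interpolates.

An *embedding* is a random sequence of features $f_1,f_2,\dots$. Its threshold $u^*$ is the least width $u$ for which the family
$$Z_{ij}=b_j+\sum_{l\le u}W_{jl}f_l(x_i)$$
interpolates. Designs and embeddings may depend on the covariates, but are drawn independently of the outcomes.

For a design, $d^*$ is the threshold defined by LCL. An embedding gives their shared-embedding architecture.

**Definition 3.2 (Optimal thresholds).** Set
$$d^\#(n,k)=\inf_{\text{designs}}\ \sup\ \mathbb E\,d^*,\qquad u^\#(n,e)=\inf_{\text{embeddings}}\ \sup\ \mathbb E\,u^*.$$
The first supremum is over outcomes with at most $k$ events. The second is over outcomes with at most $e$ events in each interval, or at most $e$ in total for DeepSurv.

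**Definition 3.3 (Norm rate).** For fixed features, let $W_j$ be the $j$th row of $W$, and set
$$N_j=\liminf_{\varepsilon\downarrow0}\frac{\inf\{\|W_j\|_2:\mathcal L(W,b)\le\mathcal L^*+\varepsilon\}}{\log(1/\varepsilon)},\qquad\inf\emptyset=\infty.$$
If $N_j>0$, finite-norm interpolation is impossible.

All our threshold upper bounds use one construction. Let $(t_1,\dots,t_n)$ be a uniformly random permutation of $1,\dots,n$. The *polynomial embedding* is $f_l(x_i)=t_i^l$. The *polynomial design* is
$$\mathcal S_d=\{Z_{ij}=Q(t_i)+\beta j:\ \deg Q\le d-2,\ \beta\in\mathbb R\},\qquad d\le n+2,$$
continued arbitrarily for larger $d$. The additive form is the classical one for discrete-time hazards (Cox, 1972).

The powers can be replaced by a hidden layer of logistic units $\sigma(t-1),\dots,\sigma(t-u)$. Together with the constant, these span the polynomials of degree at most $u$ in $\exp t$, divided by a fixed positive function.

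## 4 Theoretical analysis

Write $h(a,b)=2ab/(a+b)$, with $h(0,0)=0$. The constant $C$ and the constants implied by $O(\cdot)$ in the next theorem are absolute.

**Theorem 4.1 (Optimal interpolation thresholds).** *Let $1\le k,e\le n$.*

*(a) For each of the four models and every dataset with at most $k$ events, the polynomial design satisfies*
$$d^*\le\min(2k,n)+2\qquad\text{and}\qquad\mathbb E\,d^*\le\frac{2kn}{n+k}+6\sqrt k+2.$$

*(b) Conversely,*
$$d^\#(n,k)\ge(1-\theta)\frac{2kn}{n+k}-C\sqrt k,$$
*where*
$$\theta=\begin{cases}0&\text{for DeepSurv and PC-Hazard},\\ \min\{(k/n)^m,\ 1/(m+1)\}&\text{for Nnet-Survival},\\ \min\{(k/n)^2,\ (n-k)/(2n)+1/m\}&\text{for N-MTLR}.\end{cases}$$

*(c) With $e'=\min(e,n/2)$,*
$$u^\#(n,e)=O(\sqrt{me})+\begin{cases}2en/(n+e)&\text{for DeepSurv and PC-Hazard},\\ 2e'(n-e')/n&\text{for Nnet-Survival and N-MTLR}.\end{cases}$$

Both directions rest on one statistic. Read a word $s\in\{-,0,+,*\}^n$ from left to right, with a counter that starts at zero. An even counter increases by one on the letters $0$ and $+$. An odd counter increases by one on $0$ and $-$. Let $D(s)$ be the final value.

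For i.i.d. letters, the law of $D(s)$ depends only on $n$ and on
$$a=\Pr(s_i\in\{0,+\}),\qquad b=\Pr(s_i\in\{0,-\}).$$
We then write $D_n(a,b)$.

**Lemma 4.2 (Properties of the counter).**

*(i) For every word $s$ and every $\gamma>0$, there is a polynomial of degree at most $D(s)$ that takes arbitrary prescribed values at the positions of $0$, exceeds $\gamma$ at those of $+$, and is below $-\gamma$ at those of $-$.*

*(ii) $D_n(a,b)=nh(a,b)+M+R$, where $\mathbb EM=0$, $\mathbb EM^2\le2nh(a,b)$ and $|R|\le1$.*

*(iii) Let $s$ be a uniformly random rearrangement of a word over $\{-,0,+\}$ with $A$ letters in $\{0,+\}$ and $B$ letters in $\{0,-\}$. Then $D(s)\le\min(2A,n)$ and $\|D(s)-h(A,B)\|_{L^2}\le6\sqrt A$.*

Linear forms $\ell_1,\dots,\ell_n$ *realize* $s$ if two conditions hold. Some $w$ satisfies $\operatorname{sign}\ell_i(w)=s_i$ whenever $s_i\ne*$, and the forms with $s_i=0$ are linearly independent.

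**Lemma 4.3 (Capacity of arbitrary features).** *Fix any $n$ linear forms on a space of dimension at most $d$, where $d\ge1$. If the letters of $s$ are i.i.d. with $a\le b$, then*
$$\Pr(s\text{ is realized})\le\Pr(D_n(a,b)\le d).$$
*If $a>b$, the same holds with $D_n(b,a)$.*

Below, words list the subjects in increasing order of $t_i$. *Random outcomes* are i.i.d. pairs $(T_i,\delta_i)$, independent of the covariates, with event probability $\pi>0$ and an atomless law of $T$ given $\delta=1$.

We call the censoring *late* if $\pi=1$, or if $T$ given $\delta=0$ is stochastically at least $T$ given $\delta=1$. This includes censoring at the end of the study. It also includes independent censoring with a non-increasing ratio of event hazard to censoring hazard.

### 4.1 DeepSurv

The partial likelihood asks for a strict ranking of the events. We show that this costs almost as many dimensions as prescribing their scores exactly.

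**Theorem 4.4 (Threshold of DeepSurv).** *Give events the letter $0$ and censored subjects the letter $-$. On every dataset, the polynomial constructions have $d^*\le D(s)+2$ and $u^*\le D(s)$.*

*For random outcomes with late censoring, every subspace of dimension at most $d$ interpolates with probability at most*
$$\Pr(D_{n-\Delta}(\pi,1)\le d).$$
*Here $\Delta\in\{0,\dots,n\}$ is independent of the counter, and $\pi\,\mathbb E\Delta\le1+\log(1+\pi n)$. Consequently,*
$$-3-2\log(1+\pi n)\ \le\ \inf_{\rm designs}\mathbb E\,d^*-\frac{2\pi n}{1+\pi}\ \le\ 3.$$

### 4.2 PC-Hazard

Here the event logits have finite targets, and all other exposed logits must tend to $-\infty$. For random outcomes, let $p_j$ be the probability of an event in interval $j$, and let $g_j$ be the probability of being at risk there.

**Theorem 4.5 (Threshold of PC-Hazard).**

*(i) With $s$ as in Theorem 4.4, the polynomial design has $d^*\le D(s)+2$ on every dataset.*

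*(ii) For random outcomes with late censoring, every subspace of dimension at most $d$ interpolates with probability at most $\Pr(D_n(\pi,1)\le d)$.*

*(iii) For random outcomes with any censoring, $\inf_{\rm embeddings}\mathbb E\,u^*=n\max_jh(p_j,g_j)+O(\sqrt n)$.*

Under late censoring, the polynomial design therefore has the stochastically smallest threshold, up to a shift of two parameters.

### 4.3 Nnet-Survival

This loss imposes only inequalities. Even so, events after the first interval can cost as much as equations.

**Theorem 4.6 (Threshold of Nnet-Survival).**

*(i) Give events in interval $1$ the letter $+$, other events $0$, and censored subjects $-$. The polynomial design has $d^*\le D(s)+2$ on every dataset.*

*(ii) Consider random outcomes that are censored only in interval $m$. Put $F_l=\pi^{-1}\sum_{j<l}p_j$, and suppose that*
$$p_1\le1-\pi,\qquad p_l\le(1-\pi)F_l+p_1(1-F_l)\quad(1\le l\le m).\tag{1}$$
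*Then every subspace of dimension at most $d$ interpolates with probability at most $\Pr(D_n(\pi,1-p_1)\le d)$.*

*(iii) For random outcomes with any censoring, $\inf_{\rm embeddings}\mathbb E\,u^*=n\max_jh(p_j,g_j-p_j)+O(\sqrt n)$.*

Condition (1) holds, for example, when $p_1=\max_jp_j\le1-\pi$. Under (1), the polynomial design is again stochastically optimal up to two parameters.

### 4.4 N-MTLR

When censoring occurs only in interval $m-1$, each subject has a class. It is $j(i)$ for an event and $m$ for a censored subject.

**Theorem 4.7 (Threshold of N-MTLR).**

*(i) The bound of Theorem 4.6(i) holds for N-MTLR on every dataset.*

*(ii) Consider random outcomes that are censored only in interval $m-1$, and let $1-a<1$ be the largest class probability. Every design satisfies*
$$\Pr(d^*\le an-x)\le\exp(-x^2/(8an)),\qquad x>0.$$

### 4.5 Finite-norm interpolation

LCL's margin budgets use one constraint at a time. Using all constraints together gives the optimal constant. Let $V_j$ be the minimum of $\|v\|_2^2$ over the set $\mathcal M_j\subset\mathbb R^n$ defined in the table. For DeepSurv we assume distinct event times, and for N-MTLR we take $j\le m-2$.

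| Model | Constraints defining $\mathcal M_j$ | $V_j$ |
|---|---|---|
| DeepSurv, $k$ events | $v_i-v_l\ge1$ if $\delta_i=1$, $l\ne i$, $T_l\ge T_i$ | at least $k(k^2-1)/12$ |
| PC-Hazard | $v_i-v_l\ge1$ if $i$ has an event in $j$ and $l$ is at risk there without one | $e_j(r_j-e_j)/r_j$ |
| Nnet-Survival | $v_i-v_l\ge2$ for the same pairs | $4e_j(r_j-e_j)/r_j$ |
| N-MTLR | $v_i-v_l\ge2$ if $i$ has an event in $j$ and $l$ has one in $j+1$ | $4e_je_{j+1}/(e_j+e_{j+1})$ |

**Theorem 4.8 (Sharp margin budget).** *Fix a feature map $f$ of any width, and let $\Lambda^2>0$ be the mean of $\|f(x_i)-f(x_l)\|_2^2$ over pairs $i\ne l$. Fix outcomes with $V_j>0$, and assign them to the covariates uniformly at random. Then*
$$\mathbb E\,N_j^{-2}\le\frac{\Lambda^2}{2V_j}.$$
*If the points $f(x_i)$ are equidistant, then $N_j=\sqrt{2V_j}/\Lambda$ for every assignment.*

By Markov's inequality, $N_j\ge\eta\sqrt{2V_j}/\Lambda$ for all but a fraction $\eta^2$ of the assignments. For DeepSurv and fixed $\eta$, this exceeds LCL's bound by a factor of order at least $k^{3/2}$.

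### 4.6 Summary

One design serves all four losses, and its threshold bound is free of $m$. With a shared embedding, the optimal width separates the two continuous-time models from the two discrete-time models. In all four, the weights diverge at a rate that grows with the number of events that must be told apart.

## 5 Discussion

*Size of the improvement.* LCL's experiments use $n=3500$ and about 45% events. With $m=20$, their bound $mn$ is $70{,}000$. For random outcomes with $\pi=0.45$, the polynomial design has $\mathbb E\,d^*\le2176$ in all four models. Under late censoring, no design goes below $2171$ for PC-Hazard or $2154$ for DeepSurv.

*Randomness is needed.* A fixed subspace that interpolates every dataset with at most $k$ events has dimension $d\ge\min(2k,n-1)$. To see this, take the forms $\ell_i=Z_{i1}$, or $\ell_i=\bar Z_{i1}-\bar Z_{im}$ for N-MTLR. If $d$ were smaller, Radon's theorem would split $d+2$ of them into two sets with intersecting convex hulls, one of size at most $k$. Give that set events at distinct times in $(0,\tau_1)$, and censor everyone else at $\tau_{m-1}$. Interpolation would then strictly separate the two hulls, which is impossible.

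*Training all layers.* For PC-Hazard, training a whole ReLU network saves at most a factor of about two. With $d$ weights, the attainable vectors of event logits form a semialgebraic set whose closure has dimension at most $d$. Interpolation therefore needs $d\ge k$ for almost all event times.

## 6 Future work

We do not know whether the N-MTLR gap in Theorem 4.1(b) vanishes as $m\to\infty$ with $k/n$ fixed. Our lower bounds use outcomes that are independent of the covariates. This suffices for the worst case, but leaves open the optimal threshold under a given covariate effect. Finally, the optimal dimension and the optimal norm are attained here by different features. Their trade-off, and its effect on test loss, remain to be understood.

## Appendix A Proofs

### A.1 Proof of Lemma 4.2 (Properties of the counter)

**(i)** Whenever the counter increases at position $i$, place a simple root at $i$ if $s_i=0$, and at $i-\frac12$ otherwise. Let $Q_0$ be a polynomial of degree $D(s)$ with these roots that is negative to their left.

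The counter is even after reading $-$ and odd after reading $+$. Hence $\operatorname{sign}Q_0(i)=s_i$ whenever $s_i\ne*$. There are at most $D(s)$ letters $0$, so the prescribed values have an interpolant of degree at most $D(s)$. Add a large multiple of $Q_0$ to it.

**(ii)** The case $a+b=0$ is trivial. Otherwise, add $(b-a)/(a+b)$ to the counter whenever it is odd. From an even state, the modified process jumps by $2b/(a+b)$ with probability $a$. From an odd state, it jumps by $2a/(a+b)$ with probability $b$.

Each increment thus lies in $[0,2]$ and has conditional mean $h(a,b)$. Its conditional variance is at most $2h(a,b)$. Take $M$ to be the sum of the centered increments.

**(iii)** Every passage from even to odd uses one of the $A$ letters, which gives the deterministic bound.

Changing one letter changes $D$ by at most $2$. Indeed, just after the change the two counters differ by at most $1$. Their difference moves by at most $1$ per step and is frozen once it is even.

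Now draw an i.i.d. word with the given letter frequencies. Correct its counts by replacing uniformly chosen surplus letters with the missing ones, in random order. The result is exchangeable, so it is a uniform rearrangement. The number of replacements is at most the sum of the absolute count errors of $0$ and $+$, which has $L^2$ norm at most $\sqrt{2A}$. Since $h(A,B)\le2A$, part (ii) gives
$$\|D(s)-h(A,B)\|_{L^2}\le1+2\sqrt A+2\sqrt{2A}\le6\sqrt A$$
for $A\ge1$. The case $A=0$ is trivial. ∎

### A.2 Proof of Lemma 4.3 (Capacity of arbitrary features)

We use the Upper Bound Theorem (McMullen, 1970) in the following form. A polytope of dimension $r$ with at most $N$ vertices has no more faces of any given dimension than the simplicial polytope
$$C(N,r)=\operatorname{conv}\{(t,t^2,\dots,t^r):t=1,\dots,N\}.$$

Negating the forms if necessary, assume $a\le b$. Equivalently, $\Pr(+)\le\Pr(-)$. We may take the space to be $\mathbb R^d$.

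**Step 1: Removing the letter $+$.** Fix all letters but the $i$th. Let $I(x)$ indicate that the word with $i$th letter $x$ is realized. Clearly $I(+),I(-)\le I(*)$.

If $I(+)=I(-)=1$, then $\ell_i$ takes both signs on the convex set defined by the other letters. It therefore vanishes somewhere on that set, and it is independent of the other vanishing forms. So $I(0)=1$. In every case,
$$I(+)+I(-)\le I(0)+I(*).$$

Move mass $\Pr(+)$ from $+$ to $0$, and the same mass from $-$ to $*$, one coordinate at a time. This does not decrease the probability of realization. It removes the letter $+$ and leaves $a$ and $b$ unchanged.

Condition on the $N$ positions that do not carry $*$. The probability of a word in $\{0,-\}^N$ depends only on its number $j$ of zeros. It suffices to show that, for each $j$, there are no more realized words than words with $D\le d$. This is immediate if $N\le d$ or $j=0$. If $N>d$, no word with $j\ge d$ is realized. So assume $1\le j<d<N$.

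**Step 2: Realized words are faces.** Because the vanishing forms are independent, a realized word stays realized under small perturbations of the forms. We may therefore assume that any $d$ forms are independent.

If some word is realized, independence also gives a point $w_0$ at which all $N$ forms are negative. Rescale them so that $\ell_i(w_0)=-1$. They are then points in general position in an affine space of dimension $d-1$. The zeros of a realized word are the vertices of a $(j-1)$-face of their convex hull. The number of such words is thus at most the number of $(j-1)$-faces of $C(N,d-1)$.

**Step 3: Cyclic faces have a small counter.** Each such face gives a nonzero polynomial $Q$ of degree at most $d-1$ whose signs on $1,\dots,N$ form a word in $\{0,-\}^N$ with $j$ zeros. Distinct faces give distinct words.

Suppose the counter of this word increases at $i_1<\dots<i_{d+1}$. Then $(-1)^{r-1}Q(i_r)\ge0$ for all $r$. The divided difference of $Q$ at these $d+1$ points is zero and is a sum of terms of one sign. Hence every $Q(i_r)$ is zero, forcing $Q=0$. This contradiction shows that $D\le d$. ∎

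### A.3 Proof of Theorem 4.4 (Threshold of DeepSurv)

For the upper bound, take any score vector. Lemma 4.2(i) gives a polynomial of degree at most $D(s)$ that agrees with it on the events and is smaller on the censored subjects. Its loss is no larger. Ties cause no difficulty.

For the lower bound, fix $\mathcal S$ with $\dim\mathcal S\le d$.

**Step 1: Attaching censored subjects to events.** By late censoring, we can couple the data with i.i.d. times $T_i'\le T_i$ that are independent of the $\delta$'s, have the event-time law, and equal $T_i$ for events. Almost surely they are distinct and $\mathcal L^*=0$. A vector $z$ with loss below $\log2$ has $z_i>z_l$ whenever $\delta_i=1$ and $T_i'<T_l'$.

Condition on the set of events, $\{i_1<\dots<i_K\}$. Attach each censored subject $l$ to the last event $\alpha(l)$ before $T_l'$, if there is one. Interpolation requires some $z\in\mathcal S$ that ranks the events correctly and satisfies
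$$z_l<z_{\alpha(l)}\quad\text{for every attached }l.\tag{2}$$

Transform the times to uniform variables. The $K+1$ spacings cut out by the events have the Dirichlet$(1,\dots,1)$ law and are independent of the order of the events. By exchangeability, this remains true when the spacings are indexed by the event that starts them. The attachments are therefore independent of the order. They follow a Pólya urn with one initial ball for each event and one for "unattached".

**Step 2: Replacing the ranking by ties.** We adapt the insertion argument of Cover (1967). A uniform order is generated by inserting each $i_r$, independently, into one of the $r$ gaps among $i_1,\dots,i_{r-1}$.

For $r=K,K-1,\dots,1$, replace this insertion by a uniform choice among $r$ other options. One option is to impose no condition. The others are the equations $z_{i_r}=z_{i_l}$ for $l<r$. We keep (2) throughout. Call a mixed system *solvable* if it has a solution in $\mathcal S$ and its equations are linearly independent on $\mathcal S$.

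No replacement decreases the probability of solvability. To see this, fix all choices except that for $i_r$, and suppose $c\ge1$ gaps give solvable systems. Then "no condition" is solvable. At least $c-1$ earlier events $i_l$ lie between these gaps. For each of them, $z_{i_r}-z_{i_l}$ takes both signs on the convex set defined by the fixed conditions. The corresponding equation can thus be satisfied and is independent of the existing equations. So at least $c$ new options are solvable.

**Step 3: A partition independent of the event indicators.** The final ties partition the events by the Chinese restaurant process. In this process, the $r$th arrival joins a block of size $b$ with probability $b/r$, and starts a new block with probability $1/r$. The resulting partition is exchangeable (Pitman, 2006, Section 3.1).

Place each attached subject $l$ in the block of $\alpha(l)$. By the urn description, this has the same law as continuing the process with the censored subjects, where members of event-free blocks count as unattached. We may therefore generate everything from a Chinese restaurant partition $\Pi$ of all $n$ subjects. By exchangeability, $\Pi$ is independent of the $\delta$'s.

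**Step 4: Applying Lemma 4.3.** In each block of $\Pi$, reveal the $\delta$'s in index order until an event appears or the block is exhausted. Call that event the *leader*. Let $\Delta$ be the number of revealed subjects. Each revealed indicator equals $1$ with conditional probability $\pi$, so
$$\pi\,\mathbb E\Delta=\mathbb E\,\#\{\text{leaders}\}=\mathbb E\sum_{r\le K}\frac1r\le1+\log(1+\pi n).$$

Given $\Pi$ and the revealed values, the other $n-\Delta$ indicators are i.i.d. Bernoulli$(\pi)$. For these subjects put $\ell_i(z)=z_i-z_{\text{leader}(i)}$. If the final system is solvable, then at a solution these forms vanish on events and are negative on censored subjects. The vanishing forms are independent, because they have the same number and the same span as the tie equations. Lemma 4.3 now gives the probability bound.

The bounds on $\mathbb E\,d^*$ follow from Lemma 4.2(ii) and $h(\pi,1)\le2\pi$. ∎

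### A.4 Proof of Theorem 4.5 (Threshold of PC-Hazard)

The loss is a sum of one-variable terms. It tends to $\mathcal L^*$ exactly when each event logit tends to $z_i^*=\log(\exp(1/\rho_i)-1)$ and every other logit $Z_{ij}$ with $j\le j(i)$ tends to $-\infty$.

**(i)** By Lemma 4.2(i), choose $Q(t_i)=z_i^*-\beta j(i)$ on events and $Q(t_i)<-\beta(m+1)$ on censored subjects. Then let $\beta\to\infty$.

**(ii)** Take $T_i'$ as in A.3. Let $J_i\le j(i)$ be its interval, and put $\ell_i(Z)=Z_{i,J_i}$.

Given the $J$'s and $\delta$'s, the targets $z_i^*$ are independent and atomless. They almost surely avoid any fixed proper subspace. Hence, almost surely, interpolation forces the event forms to be independent.

Take a sequence in $\mathcal S$ whose loss tends to $\mathcal L^*$. A bounded correction within $\mathcal S$ makes the event forms exactly zero, while the censored forms still tend to $-\infty$. Thus $s$ is realized. Since the $J$'s are independent of the $\delta$'s, Lemma 4.3 applies conditionally on the $J$'s.

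**(iii)** With a shared embedding, each column ranges separately over a space of dimension at most $u+1$. Let $s^{(j)}$ have the letter $0$ for events in interval $j$, $-$ for other subjects at risk there, and $*$ for the rest. Its parameters are $(a,b)=(p_j,g_j)$.

The argument for (ii), applied to column $j$, gives $\mathbb E\,u^*\ge nh(p_j,g_j)-2$. For the polynomial embedding, $u^*\le\max_jD(s^{(j)})$. Let $M_j$ be the term $M$ of Lemma 4.2(ii) for $s^{(j)}$. Since $\sum_jh(p_j,g_j)\le2\sum_jp_j\le2$,
$$\mathbb E\max_j|M_j|\le\Big(\sum_j\mathbb EM_j^2\Big)^{1/2}\le2\sqrt n.$$
This gives the matching upper bound. ∎

### A.5 Proof of Theorem 4.6 (Threshold of Nnet-Survival)

By scaling, a subspace interpolates exactly when it contains a matrix with $y_{ij}Z_{ij}>0$ for all $j\le j(i)$.

**(i)** Take $\beta=1$. Choose $Q(t_i)>0$ on events in interval $1$, $Q(t_i)=\frac12-j(i)$ on other events, and $Q(t_i)<-m$ on censored subjects.

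**(ii)** Regard the $nm$ logits as linear forms on $\mathbb R^d$. Solvable strict systems remain solvable under small perturbations, and only finitely many systems occur. We may therefore assume that any set of at most $d$ forms is independent.

**Step 1: A replacement rule.** One subject at a time, replace its inequalities by the single condition $\operatorname{sign}Z_{i,J_i}=s_i$. Here $\Pr(J_i=l)=p_l/\pi$. Independently, $s_i$ equals $-$, $0$ or $+$ with probability $1-\pi$, $\pi-p_1$ or $p_1$. As before, solvability includes independence of the equations.

**Step 2: Replacement does not decrease the probability of solvability.** Fix the conditions of all other subjects, and assume they are solvable. Their solution set $X$ is convex and relatively open in the subspace cut out by the equations. If that subspace is $\{0\}$, the original inequalities of subject $i$ cannot hold, and there is nothing to prove.

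Otherwise, general position implies that each $Z_{il}$ is negative on $X$, positive on $X$, or takes both signs. Given $J_i=l$, the new condition succeeds with probability $1-\pi$, $p_1$ or $1$, respectively. Let $B$ be the set of $l$ for which both signs occur.

If no $Z_{il}$ is positive throughout $X$, the original conditions succeed with probability at most $1-\pi+\sum_{l\in B}p_l$. The new condition succeeds with exactly this probability.

If some $Z_{il}$ is positive throughout $X$, take the first such $l$. Censoring and events after $l$ are then impossible. The original conditions succeed with probability at most
$$p_l+\sum_{j\in B,\,j<l}p_j.$$
Since $p_1\le1-\pi$, the new condition succeeds with probability at least
$$(1-\pi)F_l+p_1(1-F_l)+\sum_{j\in B,\,j<l}p_j.$$
By (1), the second quantity is at least the first.

**Step 3: Conclusion.** After all replacements, condition on the $J$'s and apply Lemma 4.3 with $(a,b)=(\pi,1-p_1)$.

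**(iii)** Repeat A.4(iii), giving the events in interval $j$ the letter $+$. The parameters become $(p_j,g_j-p_j)$. ∎

### A.6 Proof of Theorem 4.7 (Threshold of N-MTLR)

**(i)** Use the matrix from A.5(i). In an event row, the entries are negative before $j(i)$ and positive from $j(i)$ on. So $\bar Z_{ij}$ is uniquely maximal at $j(i)$. In a censored row all entries are negative, so the unique maximum is at $m>j(i)$. Scaling the matrix sends the loss to zero.

**(ii)** We use the leave-one-out argument for support vectors (Vapnik, 1998). We may assume $d=\lfloor an-x\rfloor\ge1$. Fix $\mathcal S$ of dimension at most $d$, and let $c_i$ be the class of subject $i$.

Order the subjects at random. Let $G_N$ be the probability that some $Z\in\mathcal S$ satisfies $\bar Z_{i,c_i}-\bar Z_{ij}\ge1$ for all $j\ne c_i$ and for the first $N$ subjects. The probability of interpolation is $G_n$.

When this system is feasible, its minimum-norm solution is a nonnegative combination of at most $d$ active constraint normals, by Carathéodory's theorem. With conditional probability at least $1-d/N$, deleting the last subject therefore leaves the solution unchanged. On the other hand, the solution for $N-1$ subjects satisfies the next subject's constraints for at most one class. Hence
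$$(1-d/N)\,G_N\le(1-a)\,G_{N-1}.$$

For $n-x/(2a)<N\le n$ we have $1-d/N\ge1-a+x/(2n)$. It follows that
$$G_N\le\frac{G_{N-1}}{1+x/(2n)}\le G_{N-1}\exp(-x/(4n)).$$
There are at least $x/(2a)$ such integers $N$. Multiplying the inequalities gives the result. ∎

### A.7 Proof of Theorem 4.1 (Optimal interpolation thresholds)

**(a)** Combine the upper bounds of Theorems 4.4–4.7 with Lemma 4.2(iii). In each case $A\le k$ and $B\le n$, and $h$ is non-decreasing in both arguments.

**(b)** Take random outcomes with $\pi\le k/n$, and let $K$ be the number of events. A binomial variable with integer mean has that mean as a median (Kaas and Buhrman, 1980), so $\Pr(K\le k)\ge\frac12$. Therefore
$$\mathbb E(\mu-d^*)_+=O(\sqrt k)\quad\Longrightarrow\quad\mathbb E[d^*\mid K\le k]\ge\mu-O(\sqrt k).\tag{3}$$
The supremum in Definition 3.2 is at least this conditional mean. For each law below, the premise of (3) follows from Lemma 4.2(ii) and the result cited.

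*DeepSurv and PC-Hazard.* Take $\pi=k/n$ and censor at $\tau_m$. Theorems 4.4 and 4.5 give $\mu=h(k,n)$.

*Nnet-Survival.* Put $\lambda=n/k$, censor at $\tau_m$, and take
$$(p_1,\dots,p_m,1-\pi)\propto(1,\lambda,\dots,\lambda^m).$$
Then $p_1\le1-\pi$ and $1-p_1=\lambda\pi$, so $\pi\le k/n$. Moreover,
$$(1-\pi-p_1)F_l=(\lambda-1)\sum_{j<l}p_j=p_l-p_1,$$
so (1) holds. Theorem 4.6 gives $\mu=nh(\pi,1-p_1)=(1-p_1)h(k,n)$. Finally, $p_1\le\min\{\lambda^{-m},1/(m+1)\}$.

*N-MTLR.* Censor at $\tau_{m-1}$. First put all events in interval $1$, with $\pi=\min(k/n,\frac12)$. Interpolation requires $\bar Z_{i1}-\bar Z_{im}$ to be positive on events and negative otherwise. Lemma 4.3 gives
$$\mu=2\pi(1-\pi)n\ge(1-(k/n)^2)\,h(k,n).$$
Next spread $\pi=\min(k/n,1-1/m)$ evenly over the first $m-1$ intervals. The largest class probability is then $1-\pi$. Integrating the tail bound of Theorem 4.7(ii) gives
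$$\mu=\pi n\ge\Big(1-\frac1m\Big)\Big(1-\frac{n-k}{2n}\Big)h(k,n).$$

**(c)** For DeepSurv, use Theorem 4.4 as in (a) and (b), noting that width $u$ gives dimension at most $u+1$.

For the other models, let $s^{(j)}$ mark the events in interval $j$, with $0$ for PC-Hazard and $+$ for the discrete-time models. Mark all other subjects with $-$. Lemma 4.2(i) gives $u^*\le\max_jD(s^{(j)})$. For N-MTLR, the polynomials serve as cumulative logits for $j<m$, and we set $\bar Z_{im}=0$.

Let $\mu$ be the leading term claimed in (c). The value $h(A,B)$ of each word is at most $\mu$. Lemma 4.2(iii) therefore gives
$$\mathbb E\,u^*\le\mu+6\Big(\sum_je_j\Big)^{1/2}\le\mu+6\sqrt{me}.$$

For the lower bound, put all events in interval $1$ and censor at $\tau_{m-1}$. Take $\pi=e/n$ for PC-Hazard and $\pi=e'/n$ otherwise. The vector $(Z_{i1})_i$, or $(\bar Z_{i1}-\bar Z_{im})_i$ for N-MTLR, ranges over a space of dimension at most $u+1$. As in A.4(ii) and (b), interpolation almost surely implies that these forms realize $s^{(1)}$. Lemma 4.3 and the argument of (3) finish the proof. ∎

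### A.8 Proof of Theorem 4.8 (Sharp margin budget)

We use the averaging method familiar from margin bounds (Vapnik, 1998). In this proof, $O(1)$ terms may depend on the data but not on $\varepsilon$.

**Step 1: The minimizer.** Let $v$ be the minimum-norm point of $\mathcal M_j$. This set is invariant under adding constants, so $\sum_iv_i=0$. By convexity, $\langle v,z\rangle\ge V_j$ for all $z\in\mathcal M_j$.

In the interval models, averaging shows that $v$ is constant on each of the two constrained groups and zero elsewhere. This gives the values in the table. For DeepSurv, $k$ numbers with pairwise gaps at least $1$ have sum of squares at least $k(k^2-1)/12$.

**Step 2: The lower bound.** If the excess loss is at most $\varepsilon$, each term is within $\varepsilon$ of its own infimum. Column $j$ of $Z$ then lies in $\gamma\mathcal M_j$, with $\gamma=\log(1/\varepsilon)-O(1)$.

Write $\phi_i$ for the feature vector assigned to outcome $i$. Pairing column $j$ with $v$ gives
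$$\|W_j\|_2\,\Big\|\sum_iv_i\phi_i\Big\|_2\ge\gamma V_j.$$
Since $\sum_iv_i=0$,
$$\mathbb E\Big\|\sum_iv_i\phi_i\Big\|_2^2=-\frac12\sum_{i\ne l}v_iv_l\,\mathbb E\|\phi_i-\phi_l\|_2^2=\frac{\Lambda^2V_j}{2}.$$
Together these give $\mathbb E\,N_j^{-2}\le\Lambda^2/(2V_j)$.

**Step 3: Equality.** For equidistant features, the last identity holds for every assignment. Moreover, any column $z$ can be produced with weight norm $\sqrt2\,\|z-\bar z\mathbf 1\|_2/\Lambda$, where $\bar z$ is its mean.

Take column $j$ to be $\gamma v$ plus a constant. For the discrete-time models, choose the constant so that the two groups receive $\pm\gamma$. For PC-Hazard, choose it so that they receive $0$ and $-\gamma$, and then add the bounded event targets.

The other columns do not affect $W_j$, and can be chosen to make all remaining excess loss arbitrarily small. For N-MTLR, assign censored subjects to class $m$. In a row of class $c$, make the other entries very negative before $c$ and very positive from $c$ on. The only differences $\bar Z_{ic}-\bar Z_{il}$ that stay bounded are then those between classes $j$ and $j+1$, and these equal $\gamma$.

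The excess loss is thus $O(\exp(-\gamma))$. Taking $\gamma=\log(1/\varepsilon)+O(1)$ gives $N_j\le\sqr\!\sqrt{2V_j}/\Lambda$, which matches the lower bound. ∎
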